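\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb, amsmath, amsthm, booktabs, natbib, times}

\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}
\title{Optimal Bootstrap Accuracy for the Local Odds Ratio Curve in two-way Contingency Tables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The pointwise odds ratio describes how the association in a $2\times2$ table changes with a continuous covariate. Hui and Geenens (2012) proved that the multinomial-1 bootstrap consistently estimates the law of a kernel estimator of its logarithm at one point. We determine how accurate such an approximation can be, at one point, over the whole covariate range, or over any set in between. Suppose that the cell probabilities exceed $\gamma$ and that their logarithms have H\"older smoothness $\beta$ in $d$ variables. Among all estimators of the curve with uniform error $\ell$, the best attainable accuracy over all bands is of exact order $\ell^{-1}\{\log(n\gamma)/(n\gamma\ell^2)\}^{\beta/d}$. At a single point the logarithm disappears. The lower bound covers studentized statistics and every method of estimating their law. The upper bound is attained by applying the multinomial-1 bootstrap to a new estimator whose error, apart from smoothing bias, has a known law. No smoothness of the covariate density is needed, and $\gamma$ may tend to zero. With four derivatives and the bandwidth of Hui and Geenens, the optimal accuracy at a point is $n^{-5/8}$, while no method estimates the law of their estimator better than $n^{-4/9}$.
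\end{abstract}

\section{Introduction} \label{sec:intro}
Let $n$ individuals be cross-classified by two binary variables $R$ and $S$, and let a continuous covariate $X$ be recorded for each of them. With $p_{ij}(x)=P(R=i,S=j\mid X=x)$, the association at $X=x$ is summarized by the pointwise odds ratio
\begin{equation} \label{eqn:OR}
OR(x)=\frac{p_{11}(x)p_{22}(x)}{p_{12}(x)p_{21}(x)},\qquad \theta(x)=\log(OR(x)).
\end{equation}
For instance, \citet{hui12} study patients of an intensive care unit, and ask at which ages survival is associated with the type of admission. Such a question concerns a range of values of $x$. It also involves small counts: one cell of their table contains two patients.

\citet{hui12} estimate $\theta(x)$ by adding a small amendment to kernel estimates of the $p_{ij}(x)$. Their main theorem states that a resampling scheme, the multinomial-1 bootstrap, estimates the law of the error consistently in Kolmogorov distance. The theorem treats one value of a scalar covariate and gives no rate. It requires four derivatives of the $p_{ij}$ and of the density of $X$, and cell probabilities bounded away from zero. Later work on (\ref{eqn:OR}) has developed efficient estimators of the average of $\theta$ \citep{jun22} and orthogonal learners for the function itself \citep{ge26}.

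Rates of distributional approximation are available in the wider literature on nonparametric regression. At a point they come from Edgeworth expansions \citep{hall92}. The closest optimality result known to us is that of \citet{calonico20}, who build on \citet{hall95}. For a continuous response and a regression function of smoothness $\beta$ in one variable, they show that the best worst-case coverage error within a class of local polynomial Wald intervals is $n^{-\beta/(\beta+1)}$. For a whole curve, bootstrap bands are justified through Gaussian approximation \citep{neumann98,claeskens03,cck14}; see \citet{cattaneo26} for recent higher-order couplings. Expansions and couplings of this kind leave, besides the smoothing bias, a remainder that is a negative power of the local sample size. They do not tell us whether another estimator, or another way of approximating its law, could do better.

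In this paper we find the optimal accuracy over all estimators and all approximations of their law, simultaneously over an arbitrary set of covariate values (Theorem \ref{thm:main}). The bounds hold in finite samples and match up to constants, logarithmic factors included. For the upper bound we construct an estimator for which the remainder just mentioned is exponentially small (Theorem \ref{thm:pivot}). We also show that a change of estimator is necessary (Theorem \ref{thm:barrier}). All proofs are in Appendix \ref{app:proofs}.

\section{The pointwise odds ratio} \label{sec:model}
We take the covariate in $Q=[0,1]^d$ and write $\|\cdot\|$ for the maximum norm. Fix $\beta>0$ and put $q=\lceil\beta\rceil-1$. For a $q$ times differentiable function $\phi$, let $[\phi]_\beta$ be the smallest number that bounds all partial derivatives of orders $1,\ldots,q$ in absolute value, as well as the H\"older constants, with exponent $\beta-q$, of the derivatives of order $q$. The size of $\phi$ itself is not restricted.

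\begin{ass} \label{ass:model}
The pairs $(X_k,Z_k)$, $k=1,\ldots,n$, are independent with common law $P$. The covariate has a density $f\ge f_0$ on $Q$. Given $X_k=x$, the vector of cell indicators $Z_k=(Z_k^{ij})$ is Multinomial$(1,p(x))$, where
\[ p_{ij}\ge\gamma \ \text{ on } Q,\qquad [\log p_{ij}]_\beta\le L,\qquad i,j=1,2. \]
\end{ass}
Here $L>0$, $0<f_0\le1$ and $0<\gamma\le1/12$, and $\cP$ denotes the class of these laws. The density $f$ may be discontinuous or unbounded, and $\gamma$ may depend on $n$. The letters $c,C$ denote positive constants which depend only on $\beta,L,f_0,d$ and on a pilot bandwidth to be fixed in Section \ref{sec:bands}. We write $\asymp$ for equality up to such constants.

We first recall the procedure of \citet{hui12}, for $d=1$. Let $K$ be a bounded symmetric density on $[-1,1]$ and $\nu_0=\int K^2$. Their amended estimator is
\begin{equation} \label{eqn:amended}
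\widetilde\theta^h(x)=\sum_{i,j}(-1)^{i+j}\log\Big(\widehat p^h_{ij}(x)+\frac{\nu_0}{2nhf(x)}\Big),\qquad
\widehat p^h_{ij}(x)=\frac{\sum_kK((x-X_k)/h)Z_k^{ij}}{\sum_kK((x-X_k)/h)},
\end{equation}
which we set to zero if the denominator vanishes. The multinomial-1 bootstrap keeps the $X_k$ and draws independent $Z_k^*\sim\text{Multinomial}(1,\widehat p^g(X_k))$, for a pilot bandwidth $g$. Under the conditions recalled in Section \ref{sec:intro}, with $nh\to\infty$, $nh^5\to0$ and an oversmoothed consistent pilot, their Theorem A.3 gives
\begin{equation} \label{eqn:HG}
P\big(\sqrt{nh}\,(\widetilde\theta^h(x)-\theta(x))<z\big)-P^*\big(\sqrt{nh}\,(\widetilde\theta^{*h}(x)-\widetilde\theta^g(x))<z\big)\xrightarrow{P}0
\end{equation}
for each interior $x$ and each $z$. Both laws converge to
\begin{equation} \label{eqn:limit}
N\Big(0,\ \frac{\nu_0}{f(x)}\sum_{i,j}\frac1{p_{ij}(x)}\Big).
\end{equation}
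They recommend $h\asymp n^{-1/4}$. If the fourth derivatives are bounded, their setting falls under Assumption \ref{ass:model} with $\beta=4$.

\section{A pivotal estimator for $\log(OR(x))$} \label{sec:estimator}
\subsection{Motivation}
The variance in (\ref{eqn:limit}) depends on $p(x)$. Any approximation to the law of $\widetilde\theta^h(x)$ must in effect estimate this variance, which limits the possible rate in (\ref{eqn:HG}).

\begin{thm} \label{thm:barrier}
Let $d=1$ and $\beta\ge2$, fix $\gamma$ and $x\in(0,1)$, and suppose that $nh\to\infty$ and $nh^5\to0$. Let $F_P$ be the distribution function of $\sqrt{nh}\,(\widetilde\theta^h(x)-\theta(x))$ under $P$. Then
\[ \liminf_{n\to\infty}\ n^{\beta/(2\beta+1)}\inf_{\widehat F}\sup_{P\in\cP}E_P\sup_z|\widehat F(z)-F_P(z)|>0, \]
where the infimum is over all estimators of $F_P$.
\end{thm}

We therefore look for an estimator whose error law does not depend on $P$. For independent trials with a common success probability $p$, such an estimator was found by \citet{huber13}. One waits for the $r$th success, as in the inverse sampling of \citet{haldane45}, but gives each trial an independent standard exponential duration. The total waiting time $V$ then satisfies $pV\sim\text{Gamma}(r,1)$ exactly. Inverse sampling has also been used to estimate log odds without bias \citep{mendo24}.

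Two difficulties arise in our setting. The trials have different probabilities, located at irregular design points. Moreover, smoothness beyond two derivatives is usually exploited through negative weights, and these cannot serve as sampling probabilities. We deal with the first difficulty by sampling observations according to a positive quadrature rule, and with the second by extrapolating after logarithms have been taken.

\subsection{Constructing the estimator} \label{subsec:construction}
Two ingredients are fixed in advance and depend only on $q$ and $d$. Their existence is shown in Lemma \ref{lem:weights}.

The first is a family of disjoint cubes $A_l=y_l+s_lQ\subset Q$ with $s_l>0$, and of polynomials $w_l$, $l=1,\ldots,m$, such that
\begin{equation} \label{eqn:extrap}
\sum_{l=1}^m w_l(y)\,\Pi(y_l,s_l)=\Pi(y,0),\qquad y\in Q,
\end{equation}
for every polynomial $\Pi$ of degree at most $q$ in $d+1$ variables. In particular $\sum_lw_l=1$.

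The second is an integer $D$ with the following property. If a cube $A$ is cut into $D$ congruent cubes, called \emph{pieces}, and one point $u_a$ is chosen in each piece, then there are probabilities $\omega_1,\ldots,\omega_D$ such that
\begin{equation} \label{eqn:quad}
\sum_{a=1}^D\omega_a\Pi(u_a)=\frac1{|A|}\int_A\Pi(u)\,du
\end{equation}
for every polynomial $\Pi$ of degree at most $q$ in $d$ variables.

The estimator has two tuning parameters, an integer $r\ge1$ and a length $t$ with $1/t$ an integer. Partition $Q$ into cubes $B=x_B+tQ$, called \emph{blocks}, assigning shared boundaries in any fixed way. Each block contains $m$ \emph{windows} $x_B+tA_l$, and each window is cut into $D$ pieces. In every window, independently, proceed as follows.
\begin{enumerate}
\item Form groups of $D$ observations. The $k$th group consists of the $k$th observation, in sample order, of each piece. Stop when some piece is exhausted.
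\item From the $k$th group select one observation, using the probabilities (\ref{eqn:quad}) for the covariate values of the group. Record its cell $Y_k$, and draw an independent standard exponential variable $\cE_k$.
\item For each cell $ij$, let $V_{l,ij}$ be the sum of the $\cE_k$ up to and including the $r$th occurrence of $ij$ among $Y_1,Y_2,\ldots$
\end{enumerate}
A block is \emph{complete} if every cell occurs at least $r$ times in each of its windows. On a complete block we put
\begin{equation} \label{eqn:estimator}
\check\theta(x_B+ty)=\sum_{l=1}^mw_l(y)\log\frac{V_{l,12}V_{l,21}}{V_{l,11}V_{l,22}},
\end{equation}
and on the other blocks we put $\check\theta=0$. Define a process $W$ on $Q$ by
\begin{equation} \label{eqn:W}
W(x_B+ty)=\sum_{l=1}^mw_l(y)\log\frac{\Gamma_{B,l,12}\Gamma_{B,l,21}}{\Gamma_{B,l,11}\Gamma_{B,l,22}},
\end{equation}
where all the $\Gamma_{B,l,ij}$ are independent Gamma$(r,1)$ variables. The law of $W$ involves no unknown quantity.

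\begin{thm} \label{thm:pivot}
There are constants $c,C$ such that the following holds whenever $P\in\cP$ and $r\le cn\gamma t^d$. Each block is complete with probability at least $1-Ce^{-cn\gamma t^d}$. On an extension of the probability space there is a copy of $W$ such that
\begin{equation} \label{eqn:coupling}
|\check\theta(x)-\theta(x)-W(x)|\le Ct^\beta\quad\text{for all $x$ in all complete blocks.}
\end{equation}
Moreover, $\sup_{x\in Q}|E\check\theta(x)-\theta(x)|\le Ct^\beta+C\log(1/\gamma)e^{-cn\gamma t^d}$.
\end{thm}

The amendment in (\ref{eqn:amended}) was designed to cancel the bias term of order $(nh)^{-1}$. For $\check\theta$, no negative power of the local sample size appears, either in the bias or in the approximation (\ref{eqn:coupling}). This includes the boundary of $Q$.

\section{Confidence bands} \label{sec:bands}
\subsection{Measuring accuracy}
Let $T$ be any nonempty subset of $Q$. A \emph{band} is a set of functions on $T$ of the form
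\[ \cZ=\{\phi:\ z_-(x)\le\phi(x)\le z_+(x)\text{ for all }x\in T\}, \]
where $z_\pm$ may take infinite values. We compare two laws by
\[ \rho(G,G')=\sup_{\cZ}|G(\cZ)-G'(\cZ)|. \]
When $T$ is a single point, $\rho$ is within a factor of two of the Kolmogorov distance.

Adding a large amount of noise to an estimator makes its law easy to approximate, so accuracy must be compared at a given precision. Let $\widehat\theta(x)$ and $\widehat\sigma(x)$, $x\in T$, be any statistics, possibly randomized. We call $(\widehat\theta-\theta)/\widehat\sigma$ a \emph{root of precision $\ell$} if
\[ 0<\widehat\sigma\le\ell\qquad\text{and}\qquad \inf_{P\in\cP}P\big(|\widehat\theta(x)-\theta(x)|\le\widehat\sigma(x)\text{ for all }x\in T\big)\ge\tfrac12 . \]
The choice $\widehat\sigma=\ell$ corresponds to (\ref{eqn:HG}), and a data-dependent $\widehat\sigma$ gives a studentized root. Write $G_P$ for the law of the root under $P$, and define
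\[ \Delta(T,\ell)=\inf\ \sup_{P\in\cP}E_P\,\rho(\widehat G,G_P). \]
The infimum is over all roots of precision $\ell$ and all data-dependent maps $\widehat G$ from bands to $[0,1]$. Outer probabilities and expectations may be used in these definitions. This causes no difficulty, because our lower bound uses finitely many bands, each constraining finitely many points, and our upper bound uses a piecewise polynomial estimator.

It is convenient to express $\ell$ through a bandwidth $h$. Let $M$ be the largest number of points of $T$ at mutual distance at least $h$, and put
\begin{equation} \label{eqn:ell}
H=\log(2M),\qquad N=n\gamma h^d,\qquad \ell=\sqrt{H/N}.
\end{equation}
Thus $\ell$ is the usual order of the stochastic error, over $T$, of a kernel estimator with bandwidth $h$.

\begin{ass} \label{ass:h}
The bandwidth satisfies $0<h\le c_0$, $N\ge C_0\log(1/h)$ and $h^\beta\le c_0\ell$.
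\end{ass}

\subsection{The optimal accuracy}
Let $U$ be uniform on $[-\ell/2,\ell/2]$ and independent of everything else. We use the root
\begin{equation} \label{eqn:root}
\big(\check\theta(x)+U-\theta(x)\big)/\ell,\qquad x\in T.
\end{equation}
Smoothing a statistic by independent noise is a familiar device for discrete data \citep{lahiri93}. Here it matters that the \emph{same} $U$ is added at every $x$: this makes the probability of each band Lipschitz in the supremum norm, with a constant that does not depend on $T$.

Let $G^\circ$ be the law of $(W+U)/\ell$. For the bootstrap, fix any $g>0$. Let $\widehat p^g$ be the Nadaraya--Watson estimator with the Gaussian kernel and bandwidth $g$, and let $\widehat\theta^g$ be its log odds ratio. Let $G^*$ be the conditional law, given the data, of $(\check\theta^*+U^*-\widehat\theta^g)/\ell$. Here $\check\theta^*$ is computed from a multinomial-1 bootstrap sample, and all auxiliary variables are drawn afresh. If a cell of the overall table is empty, put $G^*=G^\circ$.

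\begin{thm} \label{thm:main}
There are constants $c_0,C_0,c,C$, not depending on $n,h,\gamma$ or $T$, such that under Assumptions \ref{ass:model} and \ref{ass:h},
\begin{equation} \label{eqn:main}
c\,\frac{h^\beta}{\ell}\ \le\ \Delta(T,\ell)\ \le\ C\,\frac{h^\beta}{\ell}.
\end{equation}
The upper bound is attained by the multinomial-1 bootstrap. More precisely, for suitable $r\asymp N$ and $t\asymp h$, the root (\ref{eqn:root}) has precision $\ell$ and satisfies
\begin{equation} \label{eqn:upper}
\sup_{P\in\cP}E_P\,\rho(G^*,G_P)\le C\,\frac{h^\beta}{\ell},\qquad \sup_{P\in\cP}\rho(G^\circ,G_P)\le C\,\frac{h^\beta}{\ell}.
\end{equation}
\end{thm}

Eliminating $h$ by (\ref{eqn:ell}) gives, in the two extreme cases,
\begin{equation} \label{eqn:rates}
\Delta(\{x\},\ell)\asymp\frac1\ell\Big(\frac1{n\gamma\ell^2}\Big)^{\beta/d},\qquad
\Delta(Q,\ell)\asymp\frac1\ell\Big(\frac{\log(n\gamma)}{n\gamma\ell^2}\Big)^{\beta/d}.
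\end{equation}
For the second formula, note that Assumption \ref{ass:h} implies $H\asymp\log(1/h)\asymp\log(n\gamma)$ when $T=Q$. In that case the admissible values of $\ell$ run from a multiple of the minimax estimation rate $\{\log(n\gamma)/(n\gamma)\}^{\beta/(2\beta+d)}$ up to a small constant. At a point they run from a multiple of $(n\gamma)^{-\beta/(2\beta+d)}$ up to a multiple of $\{\log(n\gamma)\}^{-1/2}$. Since the root is nearly pivotal, the pilot does not have to be consistent. Table \ref{tab:rates} compares these results with (\ref{eqn:HG}).

\begin{table}[ht]
\caption{\footnotesize Orders of magnitude for $d=1$, $\beta=4$, fixed $\gamma$ and $h=n^{-1/4}$. The first row follows from Theorem \ref{thm:barrier} and the other two from Theorem \ref{thm:main}.} \label{tab:rates}
\medskip\centering
\begin{tabular}{llll}
\toprule[1.5pt]
Estimator & Set $T$ & Size of the error & Worst-case bootstrap error\\
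\midrule
$\widetilde\theta^h$ & one point & $n^{-3/8}$ & at least $n^{-4/9}$\\
$\check\theta+U$ & one point & $n^{-3/8}$ & $n^{-5/8}$ (optimal)\\
$\check\theta+U$ & $[0,1]$ & $n^{-3/8}(\log n)^{1/2}$ & $n^{-5/8}(\log n)^{-1/2}$ (optimal)\\
\bottomrule[1.5pt]
\end{tabular}
\end{table}

Lower bounds for estimating a sampling distribution go back to \citet{beran82} for regular statistics and \citet{leeb06} for shrinkage estimators. The first rate in (\ref{eqn:rates}) is closely related to the bias--variance trade-off of \citet{low95} and \citet{derumigny23}: it has the form of the least bias compatible with standard deviation $\ell$, divided by $\ell$. The logarithm in the second rate needs a further argument, since an estimator with uniform error $\ell$ may have standard deviation of order $\ell$ at every point. We perturb $\theta$ on a sparse random set, as in \citet{ingster97}, and let the sparsity vary over a range of length about $H$ on the logarithmic scale. The data can shift this range only slightly, and this accounts for the factor $H$.

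The second bound in (\ref{eqn:upper}) also gives bands that can be calibrated by simulating gamma variables.

\begin{cor} \label{cor:band}
In the setting of Theorem \ref{thm:main}, let $z_\alpha$ be the $1-\alpha$ quantile of $\sup_T|W+U|$. For every $\alpha\in(0,1)$ we have $z_\alpha\le\ell\{1+\log(1/\alpha)\}$ and
\[ \sup_{P\in\cP}\Big|P\big(|\check\theta(x)+U-\theta(x)|\le z_\alpha\text{ for all }x\in T\big)-(1-\alpha)\Big|\le C\,\frac{h^\beta}{\ell}. \]
\end{cor}

\section{Concluding remarks}
We have replaced the consistency statement (\ref{eqn:HG}) by a finite-sample bound of optimal order. It holds simultaneously over any set of covariate values, in every dimension and at every smoothness level, with rough designs and rare cells.

Some limitations remain. The estimator is randomized and uses only a fixed fraction of the observations. It therefore loses a constant factor in precision, which may be large and which we have not studied numerically. Its tuning uses $q$ and the lower bounds $\gamma$ and $f_0$. Finally, the lower bound in (\ref{eqn:main}) concerns the law of the root, as (\ref{eqn:HG}) does. It is not a lower bound on the coverage error of one particular band at one particular level, where errors may cancel. The sharp constants in (\ref{eqn:rates}) are left open.

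\appendix
\section{Proofs} \label{app:proofs}
We use three standard facts. First, a sum of independent Bernoulli variables with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$ (Chernoff's bound). Second, if $\Gamma\sim\text{Gamma}(r,1)$ and $u>0$, then
\begin{equation} \label{eqn:gammatail}
P(|\log(\Gamma/r)|>u)\le e^{-r(e^u-1-u)}+e^{-r(e^{-u}-1+u)}\le2e^{-r\min(u,u^2)/3}.
\end{equation}
Third, the total variation distance satisfies $\TV\le\min(1,\frac12\sqrt{\chi^2})$, and hence
\begin{equation} \label{eqn:tv}
E_P(dP'/dP)^2\le e^u\quad\Longrightarrow\quad\TV(P,P')\le\sqrt u .
\end{equation}

\subsection{The Law of the Pivotal Estimator}
The quadrature weights in the first lemma are least squares weights, as in \citet{huybrechs09}.

\begin{lem} \label{lem:weights}
There exist $A_l$, $w_l$ and $D$ satisfying (\ref{eqn:extrap}) and (\ref{eqn:quad}), with $\omega$ a continuous function of $(u_1,\ldots,u_D)$.
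\end{lem}
\begin{proof}
Let $m$ be the dimension of the space of polynomials of degree at most $q$ in $d+1$ variables. The configurations $(y_l,s_l)_{l\le m}$ for which $s_l>0$ and the closed cubes $A_l$ are disjoint and interior to $Q$ form a nonempty open set. The interpolation determinant is a nonzero polynomial in the configuration, so it is nonzero somewhere in that set. For such a configuration, let $w_l(y)$ be the $l$th Lagrange polynomial evaluated at $(y,0)$. This gives (\ref{eqn:extrap}).

For (\ref{eqn:quad}) we may take $A=Q$, by translation and scaling. Let $\psi$ be a vector whose entries are an $L^2(Q)$-orthonormal basis of the polynomials of degree at most $q$, with first entry 1. Then $\mathbf e=\int_Q\psi=(1,0,\ldots,0)^\top$. Put
\[ \Sigma=D^{-1}\sum_a\psi(u_a)\psi(u_a)^\top,\qquad \omega_a=D^{-1}\psi(u_a)^\top\Sigma^{-1}\mathbf e . \]
As the partition is refined, the Riemann sum $\Sigma$ tends to the identity, uniformly in the choice of points. Hence $D\omega_a\to1$ uniformly, and all weights are positive for some $D$. Finally $\sum_a\omega_a\psi(u_a)=\mathbf e$, which is (\ref{eqn:quad}) and includes $\sum_a\omega_a=1$.
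\end{proof}

\begin{lem} \label{lem:bias}
Let $p>0$ satisfy $[\log p]_\beta\le L$, and let $\bar p_l$ be its average over the window $x_B+tA_l$. If $u_1,\ldots,u_D$ lie one in each piece of that window, then
\begin{equation} \label{eqn:bias1}
\Big|\log\sum_a\omega_ap(u_a)-\log\bar p_l\Big|\le Ct^\beta.
\end{equation}
Moreover,
\begin{equation} \label{eqn:bias2}
\sup_{y\in Q}\Big|\sum_lw_l(y)\log\bar p_l-\log p(x_B+ty)\Big|\le Ct^\beta .
\end{equation}
\end{lem}
\begin{proof}
Neither statement changes when $p$ is multiplied by a constant, so assume $p(x_B)=1$. Then $c\le p\le C$ on $Q$, and $[p]_\beta\le C$ by the chain rule. On $B$, the function $p$ is within $Ct^\beta$ of its Taylor polynomial of degree $q$. By (\ref{eqn:quad}), $|\sum_a\omega_ap(u_a)-\bar p_l|\le Ct^\beta$. Both terms are at least $c$, which proves (\ref{eqn:bias1}).

Next consider
\[ \Theta(v,s)=\log\int_Qp(x_B+v+su)\,du \]
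on the convex set of pairs $(v,s)$ with $s\ge0$ and $v+sQ\subset tQ$. Differentiation under the integral and the chain rule give $[\Theta]_\beta\le C$ on this set. By Taylor's theorem, there is a polynomial $\Pi$ of degree at most $q$ with $|\Theta(ty,ts)-\Pi(y,s)|\le Ct^\beta$ whenever $s\ge0$ and $y+sQ\subset Q$. Now $\Theta(ty_l,ts_l)=\log\bar p_l$ and $\Theta(ty,0)=\log p(x_B+ty)$. Since the $w_l$ are bounded on $Q$, (\ref{eqn:bias2}) follows from (\ref{eqn:extrap}).
\end{proof}

The next lemma extends the identity of \citet{huber13} to several cells and unequal trials. It is an elementary case of Meyer's time change theorem for point processes \citep[see][]{brown88}, and we give a direct proof.

\begin{lem} \label{lem:race}
Let $Y_1,Y_2,\ldots$ be independent cells with $P(Y_k=ij)=\pi_{k,ij}$, these probabilities being bounded away from zero. Let $\cE_1,\cE_2,\ldots$ be independent standard exponential variables, independent of the $Y_k$. If $k_{ij}$ is the index of the $r$th occurrence of $ij$, then the four variables
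\[ \Gamma_{ij}=\sum_{k\le k_{ij}}\pi_{k,ij}\,\cE_k \]
are independent with law Gamma$(r,1)$.
\end{lem}
\begin{proof}
It suffices to prove the claim for one construction of the sequence $(Y_k,\cE_k)$. Take four independent Poisson processes of unit rate on $[0,\infty)$, one for each cell, and place a pointer at the origin of each. In round $k$, pointer $ij$ moves at speed $\pi_{k,ij}$. The round ends when some pointer reaches the next point of its process. Let $\cE_k$ be the duration of the round and $Y_k$ the cell of that pointer.

At the start of each round, given the previous rounds, the four distances to the next points are independent standard exponential variables. This is true in the first round. It is preserved by lack of memory for the three other pointers, and by independence of the spacings for the pointer that ended the round. The four travel times in round $k$ are thus independent exponential variables with rates $\pi_{k,ij}$, which sum to one. Their minimum is standard exponential and independent of the cell attaining it, and that cell has law $\pi_k$. So the sequence $(Y_k,\cE_k)$ has the required law.

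After round $k_{ij}$, pointer $ij$ has travelled the distance $\Gamma_{ij}$ and stands at the $r$th point of its own process. These four points are independent Gamma$(r,1)$ variables.
\end{proof}

Put $\kappa=f_0\min_ls_l^d/(2D)$. Call a block \emph{regular} if each piece of each of its windows contains at least $\kappa nt^d$ covariate values. Each piece has expected count at least $2\kappa nt^d$, so Chernoff's bound gives
\begin{equation} \label{eqn:regular}
P(B\text{ is not regular})\le mD\,e^{-\kappa nt^d/4}.
\end{equation}
We state the next lemma for a fixed design, so that it applies to bootstrap samples as well.

\begin{lem} \label{lem:fixed}
Fix $X_1,\ldots,X_n\in Q$. Let the $Z_k$ be independent Multinomial$(1,p(X_k))$, with $p_{ij}\ge\gamma$ and $[\log p_{ij}]_\beta\le L$. Then (\ref{eqn:coupling}) holds for a process $W$ with the law (\ref{eqn:W}). If $2r\le\kappa n\gamma t^d$, each regular block is incomplete with probability at most $4m\,e^{-\kappa n\gamma t^d/8}$.
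\end{lem}
\begin{proof}
The groups are determined by the design and are disjoint. The selected cells are therefore independent, within and between windows. If the $k$th group of window $l$ has covariate values $u_1,\ldots,u_D$, then $\pi_{k,ij}=P(Y_k=ij)=\sum_a\omega_ap_{ij}(u_a)\ge\gamma$. Let $\bar p_{l,ij}$ be the average of $p_{ij}$ over the window. Continue each finite sequence $(Y_k,\cE_k)$ by independent artificial terms with cell probabilities $\bar p_{l,ij}$. Lemma \ref{lem:race} then yields independent Gamma$(r,1)$ variables $\Gamma_{B,l,ij}$, from which we define $W$.

In a complete block no artificial term is used. By (\ref{eqn:bias1}), each ratio $\pi_{k,ij}/\bar p_{l,ij}$ lies between $e^{-Ct^\beta}$ and $e^{Ct^\beta}$. Hence
\[ |\log V_{l,ij}+\log\bar p_{l,ij}-\log\Gamma_{B,l,ij}|\le Ct^\beta . \]
Substituting this in (\ref{eqn:estimator}) and applying (\ref{eqn:bias2}) to each cell proves (\ref{eqn:coupling}).

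In a regular block, each window has at least $\kappa nt^d$ groups. The number of occurrences of a given cell is a sum of independent Bernoulli variables with mean at least $\kappa n\gamma t^d\ge2r$. Chernoff's bound and a union bound over the $4m$ counts finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pivot}]
Apply Lemma \ref{lem:fixed} conditionally on the design, and use (\ref{eqn:regular}). The conditional law of $W$ does not depend on the design, so it is also the unconditional law. For the bias, let $\mathcal I$ be the event that the block containing $x$ is incomplete. We have $EW(x)=0$, $EW(x)^2\le C$ and $|\theta(x)|\le2\log(1/\gamma)$. By (\ref{eqn:coupling}) and the Cauchy--Schwarz inequality,
\[ |E\check\theta(x)-\theta(x)|\le Ct^\beta+CP(\mathcal I)^{1/2}+2\log(1/\gamma)P(\mathcal I), \]
which gives the stated bound.
\end{proof}

\subsection{Accuracy of the Multinomial-1 Bootstrap}
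We take $c_0\le1/4$. Since $M\le(2/h)^d$, we have $H\le(2d+1)\log(1/h)$, and so $\ell^2\le(2d+1)/C_0$. We take $C_0$ large enough that $N\ge1$ and
\begin{equation} \label{eqn:smallell}
\ell\le1/320 .
\end{equation}

\begin{lem} \label{lem:jitter}
If $\phi_1,\phi_2$ are functions on $T$ and $\cZ$ is a band, then
\[ |P(\phi_1+U\in\cZ)-P(\phi_2+U\in\cZ)|\le\frac2\ell\sup_T|\phi_1-\phi_2| . \]
\end{lem}
\begin{proof}
The event $\phi+U\in\cZ$ is the event $\sup_T(z_--\phi)\le U\le\inf_T(z_+-\phi)$. Replacing $\phi_1$ by $\phi_2$ moves each finite endpoint by at most $\sup_T|\phi_1-\phi_2|$ and leaves infinite endpoints unchanged. The density of $U$ is at most $1/\ell$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:main}]
\emph{Choice of $r$ and $t$.} If $t\ge h$, at most $2^dM$ blocks meet $T$. Indeed, divide the blocks into $2^d$ classes by the parities of their coordinates. Points in different blocks of one class are at distance at least $t$, so at most $M$ blocks of each class meet $T$.

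Put $\bar w=\sup_Q\sum_l|w_l|\ge1$ and $r=\lceil C_1N\rceil$. On a block, $|W|\le4\bar w\max_{l,i,j}|\log(\Gamma_{B,l,ij}/r)|$. Using (\ref{eqn:gammatail}) and $N\ell^2=H$, we get for every $u\ge1$
\begin{equation} \label{eqn:Wtail}
P\Big(\sup_T|W|>\frac{u\ell}4\Big)\le8m2^dM\exp\Big(-\frac{uC_1H}{768\,\bar w^2}\Big)\le4^{-u},
\end{equation}
provided that $C_1\ge1$ is a large enough constant. Let $\gamma_g=\frac12\gamma e^{-d/(2g^2)}$ and $t=1/\lfloor1/(C_2h)\rfloor$, where the constant $C_2\ge1$ is large enough that $2r\le\kappa n\gamma_g(C_2h)^d$. For $c_0\le1/C_2$ we have $C_2h\le t\le2C_2h$.

\emph{Exceptional events.} Apply (\ref{eqn:regular}) and Lemma \ref{lem:fixed}, with either $\gamma$ or $\gamma_g$, and sum over the blocks meeting $T$. The resulting bounds on the probabilities of irregularity and incompleteness add up to at most
\begin{equation} \label{eqn:exceptional}
CMe^{-cN}\le Ch^{-d+cC_0}\le h^\beta,
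\end{equation}
once $C_0$ is large enough. Note that $h^\beta\le h^\beta/\ell\le c_0\le1/4$.

\emph{The sampling law.} Outside an event of probability at most $h^\beta$, (\ref{eqn:coupling}) holds on all of $T$. For small $c_0$ its right side is at most $\ell/4$. Together with $|U|\le\ell/2$ and (\ref{eqn:Wtail}) for $u=1$, this shows that (\ref{eqn:root}) has precision $\ell$. Now condition on everything except $U$, and apply Lemma \ref{lem:jitter} to $\phi_1=\check\theta-\theta$ and $\phi_2=W$. We obtain
\begin{equation} \label{eqn:GP}
\rho(G_P,G^\circ)\le Ct^\beta/\ell+h^\beta\le Ch^\beta/\ell .
\end{equation}

\emph{The bootstrap law.} Let $\mathcal A$ be the event that all blocks meeting $T$ are regular and that $\sum_kZ_k^{ij}\ge n\gamma/2$ for all four cells. Then $P(\mathcal A^c)\le h^\beta+4e^{-n\gamma/8}\le2h^\beta$ for large $C_0$, because $n\gamma\ge N$. The Gaussian weights $\exp(-|x-X_k|^2/(2g^2))$, with $|\cdot|$ the Euclidean norm, lie between $e^{-d/(2g^2)}$ and 1. Hence $\widehat p^g_{ij}\ge\gamma_g$ on $\mathcal A$. With $a_k=\exp(-|X_k|^2/(2g^2))$,
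\[ \log\widehat p^g_{ij}(x)=\log\sum_kZ_k^{ij}a_ke^{x^\top X_k/g^2}-\log\sum_ka_ke^{x^\top X_k/g^2}. \]
The derivatives of each term on the right are cumulants of a probability law supported in $g^{-2}Q$. Those of orders $1,\ldots,q+1$ are therefore bounded by a constant, and $[\log\widehat p^g_{ij}]_\beta\le C$.

Thus, on $\mathcal A$ and given the data, Lemma \ref{lem:fixed} applies to the bootstrap sample with $\widehat p^g,\widehat\theta^g,\gamma_g,C$ in place of $p,\theta,\gamma,L$. The argument leading to (\ref{eqn:GP}) gives $\rho(G^*,G^\circ)\le Ch^\beta/\ell$ on $\mathcal A$. Since $\rho\le1$, the triangle inequality proves (\ref{eqn:upper}), and with it the upper bound in (\ref{eqn:main}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:band}]
Given $W$, the function $u\mapsto\sup_T|W+u|=\max(\sup_TW+u,-\inf_TW-u)$ takes each value at most twice. So $\sup_T|W+U|$ has a continuous distribution function, which equals $1-\alpha$ at $z_\alpha$. The coverage bound follows from (\ref{eqn:GP}). The bound on $z_\alpha$ follows from (\ref{eqn:Wtail}) with $u=1+\log(1/\alpha)$.
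\end{proof}

\subsection{Lower Bounds}
For a function $v:Q\to[0,1/2]$, let $P[v]$ be the law with
\[ f=1,\qquad p_{11}=2\gamma(1+v),\qquad p_{12}=\tfrac12-p_{11},\qquad p_{21}=p_{22}=\tfrac14 . \]
All four probabilities are at least $\gamma$. Put $\lambda=2\gamma/(\frac12-2\gamma)\le\frac12$. Up to additive constants, $\log p_{11}=\log(1+v)$ and $\log p_{12}=\log(1-\lambda v)$. By the chain rule there is a constant $c_1>0$ such that $P[v]\in\cP$ whenever $[v]_\beta\le c_1$. If $\theta_0$ denotes the constant log odds ratio of $P[0]$, the log odds ratio of $P[v]$ is
\begin{equation} \label{eqn:shift}
\theta_0+\log\frac{1+v}{1-\lambda v}\ \ge\ \theta_0+\frac v2 .
\end{equation}
The density of $P[v]$ with respect to $P[0]$ is $1+v(X)\zeta$, where $\zeta=Z^{11}-\lambda Z^{12}$. Under $P[0]$,
\begin{equation} \label{eqn:zeta}
|\zeta|\le1,\qquad E(\zeta\mid X)=0,\qquad E(\zeta^2\mid X)=2\gamma(1+\lambda)\le3\gamma .
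\end{equation}
Fix an infinitely differentiable $\varphi:\mathbb R^d\to[0,1]$ which equals 1 on $\{\|u\|\le1/4\}$ and has support in $\{\|u\|<1/2\}$.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
Take any root of precision $\ell$ and any $\widehat G$, and let $\delta=\sup_{\cP}E_P\rho(\widehat G,G_P)$. Auxiliary randomness is treated as part of the data; it does not affect likelihood ratios.

\emph{Step 1: the alternatives.} Choose $x_1,\ldots,x_M\in T$ at mutual distance at least $h$. Let $\epsilon\in(0,1)$ be a constant to be fixed at the end, and put
\[ b=c_2(\epsilon h)^\beta,\qquad v_a(x)=b\,\varphi\Big(\frac{x-x_a}{\epsilon h}\Big),\qquad v_J=\sum_{a\in J}v_a\quad\text{for }J\subset\{1,\ldots,M\}. \]
The $v_a$ have disjoint supports, so $[v_J]_\beta\le Cc_2$. Fix $c_2\le1/4$, independently of $\epsilon$, so that every $P[v_J]$ belongs to $\cP$. Write $P_J$ for the law of the data under $P[v_J]$ and $G_J$ for the law of the root, with subscript 0 when $J=\emptyset$. Since the supports are disjoint,
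\[ \frac{dP_J}{dP_0}=\prod_{a\in J}\cL_a,\qquad \cL_a=\prod_{k=1}^n\big(1+v_a(X_k)\zeta_k\big). \]
Put
\[ \eta=b/\ell\le\tfrac14,\qquad \tau^2=3n\gamma b^2(\epsilon h)^d=3\epsilon^d\eta^2H\le H/2 . \]
By (\ref{eqn:zeta}), $nE_0\{v_a(X)\zeta\}^2\le\tau^2$. Therefore
\begin{equation} \label{eqn:cross}
E_0\Big(\frac{dP_J}{dP_0}\,\frac{dP_{J'}}{dP_0}\Big)=\big(1+E_0\{v_J(X)v_{J'}(X)\zeta^2\}\big)^n\le e^{\tau^2|J\cap J'|}.
\end{equation}

\emph{Step 2: the prior.} Let $\log\varrho$ be uniform on the interval $[\log(1/M),\log(2M^{-3/4})]$, whose length is $\log2+\frac14\log M\ge H/4$. Given $\varrho$, include each index in $J$ independently with odds $\varrho$, that is, with probability $\varrho/(1+\varrho)$. We write $\langle\cdot\rangle$ for the average over $(\varrho,J)$, and $\bar P_\varrho$ for the mixture of the $P_J$ given $\varrho$. Averaging (\ref{eqn:cross}) over two independent sets gives
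\[ E_0(d\bar P_\varrho/dP_0)^2\le\{1+\varrho^2(e^{\tau^2}-1)\}^M\le\exp(M\varrho^2\tau^2e^{\tau^2}). \]
Since $e^{\tau^2}\le\sqrt{2M}$, (\ref{eqn:tv}) yields $\TV(\bar P_\varrho,P_0)\le2^{1/4}M^{3/4}\varrho\tau$. Also $\langle\varrho\rangle\le8M^{-3/4}/H$. Hence
\begin{equation} \label{eqn:meantv}
\langle\TV(\bar P_\varrho,P_0)\rangle\le10\tau/H .
\end{equation}
For each $J$ we have $\rho(G_J,G_0)\le\delta+E_J\rho(\widehat G,G_0)$. As $0\le\rho\le1$ and $E_0\rho(\widehat G,G_0)\le\delta$, it follows that
\begin{equation} \label{eqn:close}
\langle\rho(G_J,G_0)\rangle\le2\delta+10\tau/H .
\end{equation}

\emph{Step 3: the largest likelihood ratio.} Let $\Lambda=\max(0,\log\cL_1,\ldots,\log\cL_M)$. We have $\log\cL_a\le\sum_kv_a(X_k)\zeta_k$, and under $P_0$ the terms of this sum are independent, centered and bounded by $b$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives $E_0\cL_a^u\le e^{u^2\tau^2}$ for $0<u\le1/b$. By Jensen's inequality,
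\[ E_0\Lambda\le u^{-1}\log(1+Me^{u^2\tau^2})\le H/u+u\tau^2 . \]
Taking $u=\min(\sqrt H/\tau,1/b)$, we obtain
\begin{equation} \label{eqn:Lambda}
E_0\Lambda\le2\tau\sqrt H+bH .
\end{equation}

\emph{Step 4: comparing band probabilities.} Define the statistics
\[ \xi_a=\frac{\widehat\theta(x_a)-\theta_0}{\widehat\sigma(x_a)},\qquad \mathcal S(z)=\{a:\xi_a>z\},\qquad \Psi(z)=\big\langle(1+\varrho)^{-|\mathcal S(z)|}\big\rangle . \]
In the last expression the data are held fixed. The function $\Psi$ is nondecreasing, with values in $[0,1]$. Consider the band $\cZ_{J,z}=\{\phi:\phi(x_a)\le z\text{ for all }a\in J\}$. Under $P_0$ the root at $x_a$ is $\xi_a$, so
\begin{equation} \label{eqn:null}
\langle G_0(\cZ_{J,z})\rangle=\langle P_0(J\cap\mathcal S(z)=\emptyset)\rangle=E_0\Psi(z).
\end{equation}
Under $P_J$ and for $a\in J$, the root at $x_a$ is at most $\xi_a-\eta/2$, by (\ref{eqn:shift}) and $\widehat\sigma\le\ell$. With $z'=z+\eta/2$, this gives
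\[ G_J(\cZ_{J,z})\ge P_J(J\cap\mathcal S(z')=\emptyset). \]
Now fix $\varrho$, draw $J$ from the prior and draw the data from $P_J$. The posterior probability of $J$ is proportional to $\prod_{a\in J}\varrho\cL_a$. So, given the data, the indices belong to $J$ independently, with odds $\varrho\cL_a\le\varrho e^\Lambda$. The average over $J$ of $P_J(J\cap\mathcal S(z')=\emptyset)$ is therefore
\[ \int\prod_{a\in\mathcal S(z')}(1+\varrho\cL_a)^{-1}\,d\bar P_\varrho\ \ge\ E_0(1+\varrho e^\Lambda)^{-|\mathcal S(z')|}-\TV(\bar P_\varrho,P_0). \]
Shifting the argument of a $[0,1]$-valued function by $\Lambda$ changes its integral over an interval by at most $\Lambda$. Since $\log\varrho$ is uniform on an interval of length at least $H/4$,
\[ \big\langle(1+\varrho e^\Lambda)^{-|\mathcal S(z')|}\big\rangle\ge\Psi(z')-4\Lambda/H . \]
Together with (\ref{eqn:meantv}), the last three displays show that
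\[ \langle G_J(\cZ_{J,z})\rangle\ge E_0\Psi(z')-4E_0\Lambda/H-10\tau/H . \]
Subtract (\ref{eqn:null}), and use (\ref{eqn:close}) and (\ref{eqn:Lambda}). For every $z$ we get
\begin{equation} \label{eqn:increment}
E_0\{\Psi(z+\eta/2)-\Psi(z)\}\le2\delta+\frac{20\tau}H+\frac{8\tau}{\sqrt H}+4b\le2\delta+\big(33\sqrt{3\epsilon^d}+4\ell\big)\eta ,
\end{equation}
where the last step uses $H\ge\log2$.

\emph{Step 5: summing the increments.} The root has precision $\ell$, so $\max_a|\xi_a|\le1$ with $P_0$-probability at least $1/2$. On this event $\Psi(z)=1$ for $z\ge1$, and $\Psi(z)\le(1+1/M)^{-M}\le1/2$ for $z<-1$. As $\Psi$ is always nondecreasing, $E_0\Psi$ increases by at least $1/4$ between $-1-\eta/2$ and $1$. This range is covered by $\lceil4/\eta\rceil+1\le5/\eta$ steps of length $\eta/2$. For one of these steps, the left side of (\ref{eqn:increment}) is at least $\eta/20$.

Finally fix $\epsilon$ so that $33\sqrt{3\epsilon^d}\le1/80$. By (\ref{eqn:smallell}), $4\ell\le1/80$. Thus $2\delta\ge\eta/40$, that is,
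\[ \delta\ge\frac{c_2\epsilon^\beta}{80}\,\frac{h^\beta}{\ell}. \qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:barrier}]
Let $\delta$ be the worst-case risk of an estimator $\widehat F$. Put $t_n=n^{-1/(2\beta+1)}$, $I=\lceil C_3t_n^{-\beta}\rceil$ and $b=1/(4I)$. For $a=0,\ldots,I-1$, consider the constant $ab$ and the function $v_a=ab+b\,\varphi((\cdot-x)/t_n)$. If $C_3\ge1$ is large enough, both $P[ab]$ and $P[v_a]$ belong to $\cP$. For one observation, the $\chi^2$ divergence of the second from the first is at most
\[ (2\gamma b)^2\,t_n\Big(\frac1{2\gamma}+4\Big)\le b^2t_n\le\frac1{16n}. \]
By (\ref{eqn:tv}), the two laws of the sample are at total variation distance at most $1/2$. Integrating the triangle inequality against the minimum of their densities gives
\[ \tfrac12\sup_z|F_{P[ab]}(z)-F_{P[v_a]}(z)|\le2\delta . \]
Since $\beta\ge2$ and $nh^5\to0$, we have $h\le t_n/4$ for large $n$. Then $v_a=(a+1)b$ on $[x-h,x+h]$. The estimator (\ref{eqn:amended}) uses only the observations in this interval, so $F_{P[v_a]}=F_{P[(a+1)b]}$. Summing over $a$,
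\[ \sup_z|F_{P[0]}(z)-F_{P[1/4]}(z)|\le4I\delta . \]
The laws $P[0]$ and $P[1/4]$ do not depend on $n$. Their limiting variances in (\ref{eqn:limit}) differ, because $1/p+1/(\frac12-p)$ is strictly decreasing on $(0,\frac14]$. The left side therefore has a positive limit. Since $I\asymp n^{\beta/(2\beta+1)}$, the theorem follows.
\end{proof}

\end{document}
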